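# Which matrix algebras admit a V-cycle? Classification and optimality in the tridiagonal case

Claude

*Autonomous unpublished manuscript*

**Abstract** The V-cycle for the τ algebra rests on the fact that Galerkin coarsening returns a matrix of the same kind. We determine which algebras share this property among all tensor products of algebras generated by irreducible symmetric tridiagonal matrices. The restriction may be any band matrix that halves each partial order. Coarsening within this class with bounded bandwidth is possible if and only if each spectral measure becomes symmetric after multiplication by a nonzero polynomial of bounded degree. For example, the algebras $\tau_{\varepsilon,\varphi}$ of Robin boundary conditions can be halved twice, for suitable large orders, if and only if $\varepsilon=\varphi=0$, $\varepsilon=-\varphi=\pm1$ or $\varepsilon\varphi=1$.

Every such coarsening is governed by a quadratic map in each direction. We prove that a hierarchy of bounded bandwidth and full depth yields a V-cycle with linear cost and with a rate independent of the size and of the spectral weights. Here the symbol is a polynomial with one isotropic zero lying to one side of the spectrum, and the normalized quadratic maps agree in all directions and have slope at the zero between 2 and a constant. This covers non-trigonometric algebras associated with Julia sets and Riesz products.

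**Key words** Matrix algebra – Jacobi matrices – multilevel matrices – algebraic multigrid

**Mathematics Subject Classification:** 65N55, 65F10, 42C05

## 1 Introduction

Multigrid methods whose coarse matrices all stay in a matrix algebra originate with the τ algebra [10] and were carried over to circulants in [13]. Optimality of the V-cycle was proved in [2] for one level, and by Aricò and Donatelli [1] for multilevel circulant, τ and Hartley matrices. Later work treats the DCT-III algebra [15], other size reductions [9], projectors taken from subdivision schemes [8] and block symbols [5]. Each of these works starts from a trigonometric transform and verifies an identity between that transform and a cutting matrix.

In [1] the method is built around three requirements. The coarse matrices must belong to an algebra (*algebraic*), a cycle must have linear cost (*computational*), and the rate must not depend on the size (*convergence-optimality*). The authors note that their approach extends to other algebras. In this paper we ask to which ones.

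We consider all tensor products of algebras generated by Jacobi matrices. This class contains the algebras of the sine and cosine transforms, the algebras $\tau_{\varepsilon,\varphi}$ of [6], and the algebra of every discrete polynomial transform. It does not contain the circulant and Hartley algebras. We allow any banded restriction that halves the partial orders, and we prove the following.

1. A coarsening of bounded bandwidth exists exactly when each spectral measure can be made symmetric by a polynomial factor of bounded degree (Theorem 1).
2. Classical algebras rarely pass this test. The algebra of a nonconstant diffusion coefficient cannot be halved once, and the Legendre algebra cannot be halved twice (Corollary 1). For constant coefficients with fixed boundary corrections, we find all cases that can be halved arbitrarily often (Theorem 2).
3. A hierarchy of bounded bandwidth and full depth yields an optimal V-cycle, under the assumptions (9) and (10) on the quadratic maps and on the zero of the symbol (Theorem 3). Nothing is assumed on the size of the spectral weights.

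The closest tools come from orthogonal polynomials. Polynomial mappings of measures are studied in [11], rational modifications in [18], and the Jacobi matrices of Julia sets in [3,4]. Compositions of Chebyshev polynomials underlie the fast transforms of [12]. What appears to be new is that banded Galerkin coarsening *forces* a quadratic mapping combined with a rational modification, together with the consequences above. The coarse symbols need not converge in our setting. We therefore replace the Perron–Frobenius argument of [1,2] by direct estimates, followed by the standard subspace correction argument of [7,17].

In §2 and §3 we fix the algebras and the method. The classification is in §4 and the optimality proof in §5. Examples follow in §6 and conclusions in §7. Two lemmas are proved in the Appendix.

## 2 Multilevel Jacobi algebras

A *Jacobi matrix* $J$ of order $n$ is real, symmetric and tridiagonal, with nonzero off-diagonal entries. Indices start from $0$. Its spectrum $\Sigma$ is simple. Its *spectral measure* $\mu$ gives to $x\in\Sigma$ the square of the first component of the unit eigenvector. We write $\mu(x)$ for the mass at $x$, so that $\mu(x)=0$ for $x\notin\Sigma$.

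We use two standard facts [14]. First, $L^2(\mu)$ has an orthonormal basis $P_0,\dots,P_{n-1}$ with $\deg P_j=j$ in which multiplication by $x$ has matrix $J$. Second, every positive measure with $n$ real atoms arises in this way, up to a constant factor, which we leave free.

We identify $\mathbb R^n$ with $L^2(\mu)$. The algebra $\mathcal G(J)=\{f(J)\}$ then consists of all multiplication operators. It does not change if $J$ is replaced by a nonconstant affine function of $J$.

A *$d$-level Jacobi algebra* is $\mathcal G=\mathcal G(J^{(1)})\otimes\dots\otimes\mathcal G(J^{(d)})$, with partial orders $n_r$ and size $N=\prod_r n_r$. Now $\Sigma$ and $\mu$ denote the products of the $\Sigma^{(r)}$ and of the $\mu^{(r)}$, and $\mathcal A(f)\in\mathcal G$ is multiplication by $f$. The degree of a multivariate polynomial is its largest partial degree. The matrix $\mathcal A(f)$ has at most $(2\deg f+1)^d$ nonzero entries per row. A polynomial of degree less than $\min_r n_r$ that vanishes on $\Sigma$ is zero.

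Let $T_r$ be a real quadratic polynomial with critical point $c_r$. Put $T(x)=(T_1(x_1),\dots,T_d(x_d))$ and $u_r=x_r-c_r$. Every polynomial has a unique expansion
$$h=\sum_{\boldsymbol e\in\{0,1\}^d}u^{\boldsymbol e}\,(h_{\boldsymbol e}\circ T),$$
and we define $\Psi h=h_{(1,\dots,1)}$. Then $\Psi((g\circ T)h)=g\,\Psi h$, and a partial degree $j$ of $h$ becomes at most $(j-1)/2$. If $u_1\cdots u_d\ne0$, then
$$(\Psi h)(T(x))=2^{-d}\sum_{x':\,T(x')=T(x)}\frac{h(x')}{(x'_1-c_1)\cdots(x_d'-c_d)}.\tag{1}$$
In one variable, $x^*=2c-x$ is the *mirror point* of $x$, and $h^*(x)=h(x^*)$.

## 3 Algebraic MultiGrid

Bars denote objects on the coarse grid.

**Definition 1** Let $\mathcal G,\bar{\mathcal G}$ be $d$-level Jacobi algebras. A real $\bar N\times N$ matrix $R$ is an *admissible restriction of width $w$* if

- (a) $R$ has full row rank and $R\,\mathcal G R^T\subset\bar{\mathcal G}$;
- (b) $|n_r-2\bar n_r|\le w$ for all $r$, and $R_{\boldsymbol k,\boldsymbol j}=0$ unless $|j_r-2k_r|\le w$ for all $r$.

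Condition (a) is the algebraic requirement, and (b) makes the transfers cheap. The τ projectors of [1] are admissible. We do not assume that $R$ is a tensor product or that it contains a cutting matrix.

A *hierarchy of depth $m$ and width $w$* is a chain $\mathcal G_0,\dots,\mathcal G_m$ linked by admissible restrictions of width $w$, in which the partial orders of $\mathcal G_0,\dots,\mathcal G_{m-1}$ are at least $4w+3$. A sequence of algebras whose partial orders tend to infinity *can be halved $m$ times* if, for some $w$, all but finitely many members start such a hierarchy.

Given a positive definite $A_0=A$ and full-rank restrictions $R_i$, put $A_{i+1}=R_iA_iR_i^T$. The V-cycle with one Richardson post-smoothing step has iteration matrix $AMG_0$, where $AMG_m=O$ and
$$AMG_i=(I-\omega_iA_i)\big[I-R_i^T(I-AMG_{i+1})A_{i+1}^{-1}R_iA_i\big].\tag{2}$$

## 4 The algebras that can be coarsened

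### 4.1 Algebraic and computational requirements

**Proposition 1** *(i) Let $R$ be admissible of width $w$, with all $n_r\ge4w+3$. There are quadratic polynomials $T_r$ and real polynomials $p,\hat p$, with $\deg p\le w$ and $\deg\hat p\le w+1$, such that*
$$R^Tg=p\cdot(g\circ T),\qquad Rh=\Psi(\hat ph),\qquad R\mathcal A(f)R^T=\bar{\mathcal A}\big(\Psi(p\hat pf)\big).\tag{3}$$

*(ii) Conversely, suppose that quadratics $T_r$ and real polynomials $p,\hat p$ satisfy*
$$\int ph\,d\mu=\int\Psi(\hat ph)\,d\bar\mu\qquad\text{for all polynomials }h,\tag{4}$$
*and that each point of $\bar\Sigma$ is the image of a point of $\Sigma$ where $p\neq0$. Then (3) defines an admissible restriction of width $\max(\deg p,\deg\hat p)$.*

*Pro-of* (i) Let $\delta_x$ be the indicator of $x\in\Sigma$. The projector onto $\delta_x$ belongs to $\mathcal G$, so $(R\delta_x)(R\delta_x)^T$ is a multiplication operator of rank at most one. Hence $R\delta_x$ is a multiple of some $\delta_{t(x)}$. Transposing gives $R^Tg=p\cdot(g\circ t)$ with $p=R^T1$. Since $R^T$ is injective, $p\neq0$ and $t$ maps $\{x\in\Sigma:p(x)\neq0\}$ onto $\bar\Sigma$.

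Fix $r$ and put $p_k=R^T(y_r^k)=p\,t_r^k$ for $0\le k\le w+1$. Note that $w+1<\bar n_r$. By (b), $p_k$ is a polynomial of degree at most $2k+w$ in $x_r$ and at most $w$ in the other variables. For $k\le w$ the identity $p\,p_{k+1}=p_1p_k$ holds on $\Sigma$ and has degree at most $4w+2$, so it holds identically. Therefore
$$p_{w+1}=p\,(p_1/p)^{w+1}.$$
The $(w+1)$-th power of the reduced denominator of $p_1/p$ divides $p$. As $\deg p\le w$, this denominator is constant and $T_r=p_1/p$ is a polynomial. Comparing degrees shows that $T_r$ depends only on $x_r$ and has degree at most two. Moreover $t_r=T_r$ wherever $p\ne0$.

Surjectivity excludes a constant $T_r$. On some grid line in direction $r$, the polynomial $p$ has at most $w$ zeros. An affine $T_r$ would thus give $\bar n_r\ge n_r-w$, hence $n_r\le3w$. So $\deg T_r=2$.

The formula for $R^T$ implies $R((g\circ T)h)=g\,Rh$, whence $Rh=\sum_{\boldsymbol e}h_{\boldsymbol e}\,Ru^{\boldsymbol e}$. By (b), $Ru^{\boldsymbol e}$ has partial degrees at most $(e_r+w)/2$. Thus
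$$\hat p=\sum_{\boldsymbol e}u^{(1,\dots,1)-\boldsymbol e}\,\big((Ru^{\boldsymbol e})\circ T\big)$$
has degree at most $w+1$ and satisfies $Rh=\Psi(\hat ph)$. The last formula in (3) follows from the first two.

(ii) Applying (4) to $(g\circ T)h$ shows that the first two maps in (3) are well defined on the $L^2$ spaces and adjoint to each other. In particular, $p$ vanishes at each $x\in\Sigma$ with $T(x)\notin\bar\Sigma$. The last assumption makes $R^T$ injective, so (a) holds.

Degrees and orthogonality give $R_{\boldsymbol k,\boldsymbol j}=0$ unless
$$2k_r+1-\deg\hat p\le j_r\le2k_r+\deg p\qquad\text{for all }r.$$
The last row of $R$ is nonzero, so $2\bar n_r\le n_r+\deg\hat p$. Counting along a grid line on which $p\not\equiv0$ gives $n_r-\deg p\le2\bar n_r$. □

Thus the symbol recursion of [1] takes the general form $f\mapsto\Psi(p\hat pf)$, and no other recursion is possible. We now eliminate the coarse algebra from the condition.

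**Theorem 1 (classification)** *(i) Under the assumptions of Proposition 1(i), for every $r$ there are nonzero real polynomials $a,b$ of degree at most $w+2$, vanishing at $c_r$, such that*
$$a(x)\,\mu^{(r)}(x)=b(x)\,\bar\mu^{(r)}(T_r(x))\quad(x\in\mathbb R),\qquad \bar\Sigma^{(r)}\subset T_r(\Sigma^{(r)}).\tag{5}$$
*In particular, $ab^*\mu^{(r)}$ is symmetric about $c_r$.*

*(ii) Suppose that for every $r$ there is a nonzero real polynomial $\sigma_r$, of degree at most $D<n_r$, such that $\sigma_r\mu^{(r)}$ is symmetric about some point. Then $\mathcal G$ has an admissible restriction of width $2D+1$.*

*Consequently, a sequence of algebras can be halved once if and only if, for all large members, each spectral measure is symmetrized by a nonzero polynomial of bounded degree.*

*Proof* (i) The first two maps in (3) are adjoint, so (4) holds. Take a real $x$ with $u_1\cdots u_d\ne0$. Choose $h$ with $h(x)=1$ that vanishes to high order at all other points of $\Sigma\cup T^{-1}(\bar\Sigma)$. By (1),
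$$2^du_1\cdots u_d\,p(x)\mu(x)=\hat p(x)\,\bar\mu(T(x)).$$
There is a point of $\Sigma$ where the left side is nonzero, because $u_1\cdots u_d\,p$ has degree at most $w+1$. Freeze all its coordinates except the $r$-th and multiply both sides by $u_r$. This gives the identity in (5), which now also holds at $c_r$. The inclusion follows from the surjectivity of $t$. Finally, $ab^*\mu^{(r)}=bb^*\,(\bar\mu^{(r)}\circ T_r)$ is symmetric.

(ii) By taking tensor products we may assume $d=1$. Let $c$ be the centre of symmetry, $T=u^2$, $p=\sigma(\sigma+\sigma^*)$ and $\hat p=u$. If $\sigma(x)\mu(x)\neq0$, then $\sigma(x)$ and $\sigma(x^*)$ have the same sign. So $p\mu$ is a nonzero, nonnegative, symmetric measure. Let $\bar\mu$ be its image under $T$. Both sides of (4) equal $\int h_0\,d\bar\mu$, and Proposition 1(ii) applies. □

*Remark 1* By (5), apart from $O(w)$ points, $\Sigma^{(r)}$ is symmetric about $c_r$ and is mapped two-to-one onto $\bar\Sigma^{(r)}$. The necessary conditions below use only (5). We state them for $d=1$, and they apply to every factor of a multilevel algebra.

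### 4.2 Variable coefficients and classical polynomials

**Proposition 2** *Suppose that a sequence of Jacobi algebras can be halved $m$ times, and that the normalized eigenvalue counting measures converge weakly to a probability measure $\nu$ with support $[-2,2]$. Then, with $x=2\cos\theta$,*
$$\int\cos(k\theta)\,d\nu=0\qquad\text{whenever }2^m\nmid k.$$
*If this is possible for every $m$, then $\nu$ is the arcsine law. With the normalization $T=(x-c)^2-2$ at each step, all the centres $c$ tend to $0$.*

*Proof* By Remark 1 and tightness, the centres of the first step are bounded, and each of their limit points is a centre of symmetry of $\nu$. Hence $c\to0$ and the odd cosine moments vanish. The coarse counting measures converge to the image of $\nu$ under $x^2-2$. This image has support $[-2,2]$, and its $k$-th cosine moment is the $2k$-th one of $\nu$. Induction concludes the proof. □

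**Corollary 1** *(i) The algebras of the three-point Dirichlet discretizations of $-(kv')'$ on $[0,1]$, with $k$ positive, continuous and nonconstant, cannot be halved once.*

*(ii) The algebras of the finite Jacobi matrices of the weight $(2-x)^\alpha(2+x)^\beta$ can be halved twice only if $\alpha,\beta\in\frac12+\mathbb Z$. In particular, the Legendre algebras can be halved once but not twice.*

*Proof* (i) The eigenvalues are distributed as $k(s)(2-2\cos\theta)$ on $[0,1]\times[0,\pi]$, see [16]. This distribution has support $[0,4\max k]$ and mean $2\int k<2\max k$, so it is not symmetric.

(ii) The eigenvalues follow the arcsine law. The spectral measures are the Gauss rules, which converge weakly to the weight [14].

Write $bb^*=\phi\circ T$. By (5), the image of $ab^*\mu$ under $T$ is $2\phi\bar\mu$. The second step provides a nonzero polynomial $\bar\sigma$ of bounded degree with $\bar\sigma\bar\mu$ symmetric about a point $\bar c$. Put
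$$\sigma(x)=a(x)\,b^*(x)\,\bar\sigma(T(x))\,\phi(2\bar c-T(x)).$$
Then $\sigma\mu$ is symmetric about $c$, and its image under $T$ is symmetric about $\bar c$.

Normalize the coefficients of $\sigma$ and pass to a subsequence with limit $\sigma_\infty\neq0$. Since $c,\bar c\to0$, the function
$$\sigma_\infty(2\cos\theta)\,|\sin(\theta/2)|^{2\alpha+1}|\cos(\theta/2)|^{2\beta+1}$$
has period $\pi/2$. It is analytic at $\pi/2$, hence also at $0$ and $\pi$. This forces $2\alpha+1$ and $2\beta+1$ to be even integers.

The Legendre rules are symmetric, so Theorem 1(ii) gives one step. □

### 4.3 Boundary conditions

Let $J_n$ have diagonal entries $0$ and off-diagonal entries $1$, except in a leading and a trailing block that do not depend on $n$. Let $\chi_n$ be its characteristic polynomial and write $x=z+1/z$.

Increasing $n$ inserts one transfer matrix of trace $x$ and determinant $1$ in the product that gives $\chi_n$. Hence $\chi_{n+1}=x\chi_n-\chi_{n-1}$ for large $n$. It follows that the polynomial $U(z)=z^n(\chi_n-z\chi_{n-1})$ is independent of large $n$, that $U(0)=1$, and that
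$$(z-1/z)\chi_n=z^{n+1}U(1/z)-z^{-n-1}U(z).\tag{6}$$
We set
$$\delta=\deg U,\qquad M=2n+2-\delta,\qquad S(z)=\frac{U(z)}{z^\delta U(1/z)}.$$
Only boundedly many eigenvalues lie outside $(-2,2)$, since the corrections have bounded rank. So, up to boundedly many points, the spectrum is
$$\mathcal N(M,S)=\{2\cos\theta:\ 0<\theta<\pi,\ \mathrm e^{\mathbf iM\theta}=S(\mathrm e^{\mathbf i\theta})\}.$$

**Lemma 1** *Let $S$ be a real rational function with $S(z)S(1/z)=1$ and $S(0)\ne0,\infty$. Fix $K$, and let $M$ be large in terms of $S$ and $K$. Suppose that the reflection about a point $c$ maps all but $K$ points of $\mathcal N(M,S)$ into $\mathcal N(M,S)$. Then $c=0$, $M$ is even, and $S(z)=S_1(z^2)$ for a rational $S_1$ with the same properties.*

**Theorem 2 (boundary conditions)** *Let $m\ge1$ and $2^m>\delta$. Along a sequence of orders tending to infinity, $\mathcal G(J_n)$ can be halved $m$ times if and only if $S\equiv\pm1$ and eventually $2^m\mid M$. If $S\equiv\pm1$ and $M$ is a power of two, there is a hierarchy of bounded width that ends at a bounded order.*

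*Proof* For necessity, apply Remark 1 and Lemma 1. The first centre is $0$, so we may take $T=x^2-2$. Up to boundedly many points, the coarse spectrum is then $\mathcal N(M/2,S_1)$. After $m$ steps we find that $2^m\mid M$ and that $S$ is a rational function of $z^{2^m}$. Its degree is at most $\delta$, so it is constant, and $S^2=1$.

For sufficiency, let $S\equiv\pm1$. Let $\eta_M$ be the measure with mass $4-x^2$ at each $x\in\mathcal N(M,S)$, and let $T=x^2-2$. For even $M$, symmetry and the identity $x^2(4-x^2)=4-T^2$ give
$$\int xh\,d\eta_M=2\int\Psi h\,d\eta_{M/2}.\tag{7}$$
By Proposition 1(ii), the algebras of $\eta_M,\eta_{M/2},\dots$ are linked by restrictions of width one.

It remains to construct the first step. Formula (6) now reads
$$(z-1/z)\chi_n=z^{-n-1}U(z)(Sz^M-1).$$
At a point of $\mathcal N(M,S)$ we get $\chi_n'=Mz^{-n-1}U(z)/(z-1/z)^2$. There $U(z)\neq0$, because the eigenvalues are simple.

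Deleting the first row and column of $J_n$ gives matrices of the same kind, with a polynomial $V$ in place of $U$. The mass $\mu(x)$ is their characteristic polynomial divided by $\chi_n'(x)$. Since $z^{2n}=Sz^{\delta-2}$, we obtain
$$M\mu(x)\,U(z)=(z^2-1)\big(Sz^{\delta-2}V(1/z)-V(z)\big).$$
Multiply by $U(1/z)$ and average over $z$ and $1/z$. This gives $M\alpha(x)\mu(x)=\beta(x)$, where $\alpha(x)=U(z)U(1/z)$ and $\beta$ are polynomials independent of $n$.

All other eigenvalues are zeros of $(4-x^2)\alpha$. Hence
$$M(4-x^2)\,\alpha\,\mu=\beta\,\eta_M.\tag{8}$$
By (7) and (8), identity (4) holds with $\bar\mu=\eta_{M/2}$, $p=Mx(4-x^2)\alpha$ and $\hat p=2\beta$. The rank condition holds because $p\ne0$ on $\mathcal N(M,S)\setminus\{0\}$. □

The algebra $\tau_{\varepsilon,\varphi}$ corresponds to first and last diagonal entries $\varepsilon$ and $\varphi$. Expanding the determinant gives $U=(1-\varepsilon z)(1-\varphi z)$. If $\delta=1$, then $M$ is odd. If $\delta=2$, then $S$ is constant exactly when $\{\varepsilon,\varphi\}=\{1/\varepsilon,1/\varphi\}$. This proves the following.

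**Corollary 2** *The algebras $\tau_{\varepsilon,\varphi}$ can be halved twice along some sequence of orders if and only if $\varepsilon=\varphi=0$, or $\varepsilon=-\varphi=\pm1$, or $\varepsilon\varphi=1$. In these cases, for suitable orders, they can be halved down to a bounded order with bounded width.*

## 5 Proof of convergence and optimality

Consider a hierarchy of depth $m\ge1$ and width $w$, with measures $\mu_i$ and spectra $\Sigma_i$. We assume that, after affine changes of the generators, the quadratic map of step $i$ is the same in every direction and that
$$T_i(x)=\gamma_i\,x(1-x),\qquad 2\le\gamma_i\le4\Lambda,\qquad\Sigma_0\subset(0,\Lambda]^d,\tag{9}$$
for some $\Lambda\ge1$. The symbol is a real polynomial such that, for an integer $q\geq1$ and constants $c_f,C_f>0$,
$$c_f|x|^q\le f(x)\le C_f|x|^q\quad\text{on }[0,\Lambda]^d,\qquad |x|=\max_r|x_r|.\tag{10}$$
The form of $T_i$ places the zero of $f$ and its images at $0$, and the centres at $1/2$. For the τ algebra, $x_r=\sin^2(\theta_r/2)$ and $\gamma_i=4$, and (10) describes a zero of order $2q$ in $\theta$.

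The *weight* of a restriction (3) is
$$\psi(x)=\frac{p(x)^2\mu(x)}{\bar\mu(T(x))},\qquad x\in\Sigma,$$
with $\psi(x)=0$ if $T(x)\notin\bar\Sigma$. In orthonormal bases of eigenvectors, $R^T$ acts as $g\mapsto\pm\psi^{1/2}\,(g\circ T)$, with signs depending on $x$. We put $L=\lceil q/2\rceil+1$ and $C_0=16+2L$.

### 5.1 Choice of the projectors

The weights of the given hierarchy may be very small near the origin, which is exactly where the coarse grid is needed. We remove this defect by changing the coarse algebras, so that every harmful zero or pole moves to its mirror point. The next lemma then flattens the resulting weight.

**Lemma 2** *Let $\phi$ be a real polynomial of degree $D$, with $\phi(0)=1$ and all zeros in $\operatorname{Re}z\ge1/2$. There is a real polynomial $G$ of degree $O(D\log(D+2))$ such that $G\ge1$ and $|\phi|G^2\le1$ on $[0,1]$, and $\phi G^2\ge1-16x$ on $[0,1/16]$.*

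**Proposition 3** *Assume (9) and fix a direction. There are measures $\tilde\mu_0=\mu_0,\tilde\mu_1,\dots,\tilde\mu_m$, with supports $\tilde\Sigma_i\subset(0,\Lambda]$, and admissible restrictions $\tilde R_i$ between their algebras, whose weights $\psi_i$ satisfy*
$$\tilde\Sigma_{i+1}=T_i\big(\tilde\Sigma_i\cap(0,\tfrac12)\big),\qquad 1-C_0x\le\psi_i(x)\le(1-x)_+^{2L}\quad(x\in\tilde\Sigma_i).\tag{11}$$
*The polynomials of $\tilde R_i$ have degree $O((i+1)^3)$, and $\#\tilde\Sigma_i\le\#\Sigma_i+O(i^2)$. The constants depend only on $w$ and $q$.*

If some $\tilde\Sigma_i$ is empty, that grid and the coarser ones are omitted.

*Proof* We construct by induction nonzero real rational functions $s_i$, with $O(i)$ zeros and poles, and sets $B_i\subset\mathbb R$ with $O(i^2)$ points. The set $B_i$ contains the real zeros and poles of $s_i$, and
$$\tilde\mu_i=s_i\mu_i\quad\text{on }\mathbb R\setminus B_i.$$
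We start from $s_0=1$ and $B_0=\emptyset$.

Write $T=T_i$ and take $a,b$ from (5). Let $B'$ be the union of $B_i$ and the real zeros of $ab$, and let $\varrho=s_ib/a$. Outside $B'$ we have $\tilde\mu_i=\varrho\cdot(\mu_{i+1}\circ T)$. For each zero or pole $z$ of $\varrho$ with $\operatorname{Re}z<1/2$, substitute
$$x-z=\frac{T(z)-T(x)}{\gamma_i\,(x-(1-z))}.$$
This yields a factorization
$$\varrho=(s_{i+1}\circ T)\,\beta/\alpha.$$
Here $\alpha,\beta$ are real polynomials of degree $O(i+1)$, with $\alpha(0)=\beta(0)=1$ and all zeros in $\operatorname{Re}z\ge1/2$. The real rational function $s_{i+1}$ has at most $2w+4$ more zeros and poles than $s_i$.

Both $\alpha$ and $\beta$ are positive on $(-\infty,1/2)$, and $T$ maps this half-line bijectively onto $(-\infty,\gamma_i/4)$. Define
$$\tilde\mu_{i+1}(T(x))=\tilde\mu_i(x)\,\alpha(x)/\beta(x)\qquad(x<1/2),$$
with no mass elsewhere. Its support is the one stated in (11).

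By (5), $\mu_{i+1}$ has no mass beyond $\gamma_i/4$, and $1/2\in B'$. Hence the induction continues with $B_{i+1}$ equal to $T(B')$ together with the real zeros and poles of $s_{i+1}$. We have $\#B_{i+1}\le\#B_i+O(i+1)$. The bound on $\#\tilde\Sigma_i$ follows from $\tilde\Sigma_i\subset\Sigma_i\cup B_i$.

The identity $\alpha\tilde\mu_i=\beta\cdot(\tilde\mu_{i+1}\circ T)$ holds for all $x<1/2$. At $x\ge1/2$ it can fail only if $x\in B'$ or $T(x)\in B_{i+1}$. Let $\kappa=\prod(1-x/z)$, where $z$ runs over the $O((i+1)^2)$ points at which it fails. Apply Lemma 2 to $\phi=\alpha\beta\kappa^2$ and set
$$p=\alpha\kappa G\,(1-x)^L,\qquad \hat p=(2x-1)\,\beta\kappa G\,(1-x)^L.$$
Since $\alpha\kappa\tilde\mu_i=\beta\kappa\cdot(\tilde\mu_{i+1}\circ T)$ on all of $\mathbb R$, formula (1) gives (4). Also $p>0$ on $(0,1/2)$. So Proposition 1(ii) provides $\tilde R_i$.

If $x\in\tilde\Sigma_i$ and $T(x)\in\tilde\Sigma_{i+1}$, then $0<x<1$ and $\psi_i=\phi G^2(1-x)^{2L}$. At the other points of $\tilde\Sigma_i$ we have $x\ge1/2$ and $\psi_i=0$. Lemma 2 now gives (11), the lower bound being trivial for $x>1/16$. □

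### 5.2 Convergence

We apply Proposition 3 in every direction and take tensor products. Put $\Gamma_i=\gamma_0\cdots\gamma_{i-1}$.

**Proposition 4** *Assume (9) and (10), and let $A=\mathcal A(f)$. The V-cycle (2), with restrictions satisfying (11) in each direction and with $\omega_i=\Gamma_i^q/(C_f\Lambda^q)$, satisfies $\|AMG_0\|_A\le\mathrm{const}<1$. The constant depends only on $d,q,c_f,C_f,\Lambda$.*

*Proof* All constants below depend only on these parameters. For $x\in\Sigma_0$ let $x^{(0)}=x$ and $x^{(k+1)}=T_k(x^{(k)})$. Let $W_i(x)$ be the product of the weights at $x^{(0)},\dots,x^{(i-1)}$ over all directions, taken as zero once the orbit leaves the spectra. Put $\lambda_i(x)=\Gamma_i|x|$ and
$$V_i=\omega_i^{1/2}A^{1/2}\tilde R_0^T\cdots\tilde R_{i-1}^T.$$
In orthonormal bases of eigenvectors, $(V_ig)(x)=v_i(x)\,g(x^{(i)})$ with $v_i^2=\omega_iW_if$. Thus
$$c\,W_i\lambda_i^q\le v_i^2\le\Lambda^{-q}\,W_i\lambda_i^q.\tag{12}$$
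If $Q$ is the orthogonal projector onto the range of $V_m$, then (2) gives
$$A^{1/2}AMG_0\,A^{-1/2}=(I-V_0V_0^T)\cdots(I-V_{m-1}V_{m-1}^T)(I-Q).\tag{13}$$

*Step 1: sums over aliased points.* Let $F_i(y)=\{x:x^{(i)}=y,\ W_i(x)>0\}$ and
$$\Pi_i(x)=\prod_{k<i}\prod_{r=1}^d(1-x_r^{(k)}).$$
On $F_i(y)$ all these factors lie in $(0,1)$, and $y_r=\Gamma_ix_r\prod_{k<i}(1-x_r^{(k)})$. Hence $|y|\le\lambda_i\le|y|/\Pi_i$. By (11), $W_i\le\Pi_i^{2L}$.

The two preimages of a point under $T_k$ have the form $t$ and $1-t$, so their factors add up to one. Using induction on $i$ and $2L\ge q+2$, we get
$$\sum_{F_i(y)}\Pi_i\le1,\qquad W_i\lambda_i^s\le|y|^s\,\Pi_i\quad\text{on }F_i(y),\quad0\le s\le q+1.\tag{14}$$
The columns of $V_i$ have disjoint supports and $|y|\le\Lambda$. So (12) and (14) give $\|V_i\|\le1$ and $\|\lambda_i^{\pm1/2}V_i\|\le C$. For $i\le k$ we deduce
$$\|V_i^TV_k\|=(\Gamma_i/\Gamma_k)^{1/2}\,\big\|(\lambda_i^{-1/2}V_i)^T\lambda_k^{1/2}V_k\big\|\le C\,2^{-(k-i)/2}.\tag{15}$$

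*Step 2: every error is seen on some grid.* We claim that
$$\|e\|^2\le C\sum_{i<m}\|V_i^Te\|^2\qquad\text{whenever }V_m^Te=0.\tag{16}$$
Fix a small $\epsilon\le1/4$. Until its choice below, constants do not depend on it. Assign to $x\in\Sigma_0$ the first $i<m$ with $|x^{(i)}|>\epsilon$, or $i=m$ if there is none. If $i=0$, then $e(x)^2\le C\epsilon^{-q}(V_0^Te)(x)^2$, because $V_0$ is diagonal.

Let $i\ge1$ and $y=x^{(i)}$. By (11), $y\in\tilde\Sigma_i$, and $|y|\le4\Lambda\epsilon$. Up to level $i$, each step multiplies every coordinate by at least $3/2$. Hence $\sum_{k<i}|x^{(k)}|\le2|y|$, and for small $\epsilon$
$$W_i(x)\ge1-2dC_0|y|\ge\tfrac12,\qquad \Pi_i(x)\ge1-2d|y|,\qquad v_i(x)^2\ge c|y|^q.$$
By (12) and (14), the other points $x'$ of $F_i(y)$ therefore satisfy
$$\sum_{x'\ne x}v_i(x')^2\lambda_i(x')\le C|y|^{q+2}.$$

The maps $T_k$ are injective on $(0,1/2)$. So distinct points assigned to $i$ have distinct images $y$. For the same reason, each $x'\ne x$ in $F_i(y)$ has a coordinate at least $1/2$ on some level $k<i$, which implies $\lambda_i(x')\ge1$.

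Isolating $e(x)$ in $(V_i^Te)(y)$ and using the Cauchy–Schwarz inequality, we get
$$e(x)^2\le C|y|^{-q}(V_i^Te)(y)^2+C\epsilon^2\sum_{x'\in F_i(y)\setminus\{x\}}\frac{e(x')^2}{\lambda_i(x')}.$$
The first term vanishes if $i=m$, and otherwise $|y|>\epsilon$. Since $\lambda_{i+1}\ge2\lambda_i$, the sum of $1/\lambda_i(x')$ over the levels with $\lambda_i(x')\ge1$ is at most $2$. Summing over $x$ gives
$$\|e\|^2\le C\epsilon^{-q}\sum_{i<m}\|V_i^Te\|^2+C\epsilon^2\|e\|^2.$$
Choosing $\epsilon$ small proves (16).

*Step 3: subspace correction.* Let $Qe=0$ and $e_m=e$. For $i=m-1,\dots,0$ put $z_i=V_i^Te_{i+1}$ and $e_i=e_{i+1}-V_iz_i$. As $\|V_i\|\le1$, we have $\|e_i\|^2\le\|e_{i+1}\|^2-\|z_i\|^2$. Moreover
$$V_i^Te=z_i+\sum_{i<k<m}V_i^TV_kz_k.$$
By (15) and (16),
$$\|e\|^2\le C\sum_{i<m}\|z_i\|^2\le C\big(\|e\|^2-\|e_0\|^2\big).$$
Together with (13), this gives $\|AMG_0\|_A^2\le1-1/C$. □

### 5.3 Proof of optimality

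**Theorem 3 (optimality)** *Let $\mathcal G_0$ start a hierarchy of width $w$ that satisfies (9) and ends at partial orders at most $n_*$. Let $f$ be a polynomial satisfying (10). Then there is a V-cycle (2) for $A=\mathcal A(f)$ such that:*

1. *every restriction is admissible, so every coarse matrix belongs to a $d$-level Jacobi algebra;*
2. *once the matrices are formed, a cycle costs $O(N)$ operations, with a constant depending only on $d,q,w,n_*$ and $\deg f$;*
3. *$\|AMG_0\|_A\le\mathrm{const}<1$, with a constant depending only on $d,q,c_f,C_f,\Lambda$.*

*Proof* Use the restrictions of Proposition 3. Point 1 holds by construction, and point 3 is Proposition 4.

By Definition 1(b), the partial orders of $\mathcal G_i$ are at most $2^{m-i}(n_*+w)$, while those of $\mathcal G_0$ are at least $2^m$. The partial orders of the new algebras are thus $O(2^{m-i}+i^2)$.

By (3), the coarse symbols satisfy $\deg f_{i+1}\le\frac12\deg f_i+O((i+1)^3)$, so $\deg f_i=O((i+1)^3)$. Including a direct solve on the last grid, one cycle costs at most
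$$C\sum_{i<m}(i+1)^{3d}\,(2^{m-i}+i^2)^d+Cm^{6d}=O(2^{dm})=O(N).\qquad\square$$

*Remark 2* The coarse algebras in Theorem 3 may differ from the given ones, and the width on grid $i$ may grow like $i^3$. We make no claim about the cost of forming the matrices.

## 6 Examples

### 6.1 Julia sets and Riesz products

Choose any numbers $\gamma_i\in[4,4\Lambda]$ and any polynomials $\alpha_i,\beta_i$ of bounded degree that are positive on $(0,1)$. Let $\mu_m$ be a unit mass at $1/2$, and define
$$\mu_i(x)=\frac{\beta_i(x)}{\alpha_i(x)}\,\mu_{i+1}\big(\gamma_ix(1-x)\big),\qquad i=m-1,\dots,0.$$
Then $\mu_i$ has $2^{m-i}$ atoms in $(0,1)$, and (4) holds with $p=\alpha_i$ and $\hat p=(2x-1)\beta_i$. After dropping boundedly many final grids, Theorem 3 applies to the tensor powers of $\mathcal G_0$.

If $\alpha_i=\beta_i=1$, the restriction is, up to signs and a scalar, the cutting matrix $K$ that selects the even rows. Proposition 3 then returns $K(I-J_i)^L$, which has the form used in [1]. For constant $\gamma_i>4$ these are the finite Jacobi matrices of a Julia set [3,4]. Their spectra approach a Cantor set.

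If $\gamma_i=4$, the eigenvalues are Chebyshev nodes and the weights are Riesz products. For $\alpha_i=1$ and $\beta_i=x$ they are the Thue–Morse products $\prod_{i<m}\sin^2(2^{i-1}\theta)$, where $x=\sin^2(\theta/2)$. Here the given weight $\psi=x$ vanishes at the zero of the symbol on every grid. The change of coarse algebras in Proposition 3 restores (11), and the bound on the rate is the same as for constant weights.

### 6.2 Matched Robin conditions

Let $J$ generate $\tau_{\varepsilon,1/\varepsilon}$ with $n=2^t$, and let $J_\tau$ generate the τ algebra of order $n-1$. Let $B$ be the $(n-1)\times n$ matrix given by $(Bv)_j=v_j-\varepsilon v_{j+1}$. Then
$$J=(\varepsilon+\varepsilon^{-1})I-\varepsilon^{-1}B^TB,\qquad J_\tau=(\varepsilon+\varepsilon^{-1})I-\varepsilon^{-1}BB^T,$$
so $BJ=J_\tau B$. If $K$ is the cutting matrix of the τ algebra, then $R=KB$ is admissible and leads into the usual τ hierarchy.

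For $\varepsilon<0$, the matrix $(2I-J)/4$ has $n-1$ eigenvalues in $(0,1)$ and one at $(2-\varepsilon-\varepsilon^{-1})/4\ge1$. Theorem 3 applies with $\gamma_i=4$ and $\Lambda$ equal to this last eigenvalue.

## 7 Conclusion

Among multilevel Jacobi algebras, halving by a banded Galerkin step is possible exactly when the spectral measures are symmetric up to polynomial factors. This criterion excludes variable diffusion coefficients, repeated halving of the Legendre algebra and most Robin conditions. It admits the family $\tau_{\varepsilon,1/\varepsilon}$ and infinitely many non-trigonometric algebras. Under (9) and (10), a hierarchy of bounded width and full depth is enough to obtain an optimal V-cycle.

We have not treated periodic or block tridiagonal generators, zeros inside the spectrum, or quadratic maps that expand at different rates in different directions.

## References

1. A. ARICÒ AND M. DONATELLI, *A V-cycle Multigrid for multilevel matrix algebras: proof of optimality*, Numer. Math., 105 (2007), pp. 511–547.
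2. A. ARICÒ, M. DONATELLI AND S. SERRA-CAPIZZANO, *V-cycle optimal convergence for certain (multilevel) structured linear systems*, SIAM J. Matrix Anal. Appl., 26 (2004), pp. 186–214.
3. M. F. BARNSLEY, J. S. GERONIMO AND A. N. HARRINGTON, *Infinite-dimensional Jacobi matrices associated with Julia sets*, Proc. Amer. Math. Soc., 88 (1983), pp. 625–630.
4. J. BELLISSARD, D. BESSIS AND P. MOUSSA, *Chaotic states of almost periodic Schrödinger operators*, Phys. Rev. Lett., 49 (1982), pp. 701–704.
5. M. BOLTEN, M. DONATELLI, P. FERRARI AND I. FURCI, *A symbol based analysis for multigrid methods for block-circulant and block-Toeplitz systems*, arXiv:2101.06434.
6. E. BOZZO AND C. DI FIORE, *On the use of certain matrix algebras associated with discrete trigonometric transforms in matrix displacement decomposition*, SIAM J. Matrix Anal. Appl., 16 (1995), pp. 312–326.
7. J. H. BRAMBLE AND J. E. PASCIAK, *New estimates for multilevel algorithms including the V-cycle*, Math. Comp., 60 (1993), pp. 447–471.
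8. M. CHARINA, M. DONATELLI, L. ROMANI AND V. TURATI, *Multigrid methods: grid transfer operators and subdivision schemes*, arXiv:1608.03524.
9. M. DONATELLI, S. SERRA-CAPIZZANO AND D. SESANA, *Multigrid methods for Toeplitz linear systems with different size reduction*, arXiv:1010.5730.
10. G. FIORENTINO AND S. SERRA, *Multigrid methods for Toeplitz matrices*, Calcolo, 28 (1991), pp. 283–305.
11. J. S. GERONIMO AND W. VAN ASSCHE, *Orthogonal polynomials on several intervals via a polynomial mapping*, Trans. Amer. Math. Soc., 308 (1988), pp. 559–581.
12. M. PÜSCHEL AND J. M. F. MOURA, *Algebraic signal processing theory: Cooley–Tukey type algorithms for DCTs and DSTs*, IEEE Trans. Signal Process., 56 (2008), pp. 1502–1521.
13. S. SERRA-CAPIZZANO AND C. TABLINO POSSIO, *Multigrid methods for multilevel circulant matrices*, SIAM J. Sci. Comput., 26 (2004), pp. 55–85.
14. G. SZEGŐ, *Orthogonal Polynomials*, 4th ed., Amer. Math. Soc., Providence, 1975.
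15. C. TABLINO POSSIO, *V-cycle optimal convergence for DCT-III matrices*, arXiv:0704.1980.
16. P. TILLI, *Locally Toeplitz sequences: spectral properties and applications*, Linear Algebra Appl., 278 (1998), pp. 91–120.
17. J. XU, *Iterative methods by space decomposition and subspace correction*, SIAM Rev., 34 (1992), pp. 581–613.
18. A. ZHEDANOV, *Rational spectral transformations and orthogonal polynomials*, J. Comput. Appl. Math., 85 (1997), pp. 67–86.

## Appendix

### Lemma 1

*Proof* We have $|S|=1$ on the unit circle. For $x=2\cos\theta$ put $\Phi(x)=M\theta-\arg S(\mathrm e^{\mathbf i\theta})$, with a continuous argument. Then $\mathcal N=\mathcal N(M,S)$ is the set where $\Phi\in2\pi\mathbb Z$.

The function $zS'(z)/S(z)$ is invariant under $z\mapsto1/z$. It therefore equals a rational function $h(x)$, which is bounded on $[-2,2]$, and
$$\Phi'(x)=-\frac{M-h(x)}{\sqrt{4-x^2}}.$$
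For large $M$ the phase $\Phi$ is strictly decreasing, and $\mathcal N$ has $M/2+O(1)$ points.

Consider pairs of consecutive points of $\mathcal N\cap(2c-\mathcal N)$. All but at most $2K$ of these pairs are consecutive both in $\mathcal N$ and in $2c-\mathcal N$. At the two points of such a pair, $\Phi(x)+\Phi(2c-x)$ takes the same value. By Rolle's theorem, the equation
$$\Phi'(x)^2=\Phi'(2c-x)^2$$
has at least $M/2-O(1)$ solutions. Both sides are rational functions of bounded degree, so they coincide. The only finite zeros or poles of odd order of $(\Phi')^2$ are $\pm2$. Hence $c=0$.

It follows that $z^M=S(z)$ and $(-z)^M=S(-z)$ have at least $M/2-O(1)$ common solutions. Therefore $S(-z)=(-1)^MS(z)$ identically. Setting $z=0$ shows that $M$ is even, and then $S$ is an even function. □

### Lemma 2

*Proof* For $D=0$ take $G=1$. Otherwise write $\phi$ as a product of at most $D$ factors $v$. Each is either $1-x/z$ with $z$ real, or $|1-x/z|^2$ for a pair of conjugate zeros. Since $\operatorname{Re}z\ge1/2$, we have $1-2x\le|1-x/z|\le1$ on $[0,1]$. Thus $s=1-v^2$ lies in $[0,1]$ there. On $[0,1/16]$ we also have $v>0$ and $s\le8x$.

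Let $k=\lceil\log_2(2D)\rceil$, and let $g$ be the Taylor polynomial of degree $k-1$ of $(1-s)^{-1/4}$. The coefficients of this series are positive and decreasing. Hence $g\ge1$ on $[0,1]$ and, for $0\le s<1$,
$$(1-s^k)(1-s)^{-1/4}\le g(s)\le(1-s)^{-1/4}.$$
As $|v|=(1-s)^{1/2}$, this gives $1-2s^k\le|v|\,g(s)^2\le1$, which also holds when $v=0$.

Let $G$ be the product of the polynomials $g(1-v^2)$ over all factors. Then $\deg G\le4Dk$, and on $[0,1]$ we have $G\ge1$ and $|\phi|G^2\le1$. On $[0,1/16]$,
$$\phi G^2\ge1-2D(8x)^k\ge1-(16x)^k\ge1-16x.\qquad\square$$
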